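\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,booktabs,tabularx,enumitem}
\usepackage[round]{natbib}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\newtheorem{assumption}{Assumption}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Pbb}{\mathbb{P}}
\newcommand{\OPT}{\mathrm{OPT}}
\newcommand{\ALG}{\mathrm{ALG}}
\newcommand{\CR}{\mathrm{CR}}
\newcommand{\Reg}{\mathrm{Reg}}
\setlist[enumerate]{label=(\roman*)}

\title{Short Proofs for Strategic Buying Agents}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A buying agent watches a posted price and may purchase once before a deadline.
Fu and Hu (2026) solve this problem in a stationary, a Bayesian, and a robust
information regime. We give short, self-contained proofs of their main results
in all three. In the stationary and Bayesian regimes, advance notice of the
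next adjustment time is worthless to the agent. This yields both optimal
threshold policies, and one differentiation yields the stationary threshold
equation. For the cost of not knowing the price distribution, we replace
posterior concentration by the probability that a Poisson process misses one of
two intervals. The argument uses only one of the three original regularity
conditions, and it improves the bound from
$O(T^{-1/\alpha}+\sqrt{\log(eT)/T})$ to $O(T^{-1/\alpha})$, where $T$ is the
window length and $\alpha$ is the lower-tail exponent. In the robust regime, a
shift of the payoff lets a known saddle point from monopoly pricing deliver the
optimal competitive ratio and the minimax regret together.
\end{abstract}

\section{Introduction}

A consumer who hands a purchase to a software agent also hands over its timing.
The agent can accept today's price or hold out for a better one, and the right
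choice depends on what it knows about the prices to come. \citet{FH} formulate
this choice as a stopping problem at three levels of knowledge. They do not
single out one theorem. The results announced in their abstract are their
Propositions 1, 3, 6, 7, and 8, and we take these five together as the main
theorem. We prove each at full strength, without using any result of that paper.

In the first regime, prices are redrawn from a known distribution at Poisson
times, and the optimal policy is a threshold that solves an ordinary
differential equation (ODE). The original proof establishes regularity of the
value function by coupling and then locates the free boundary of a variational
inequality. We instead ask what the agent would do if told when the price will
next change. It would compare two numbers, and a threshold rule makes the same
choice without being told. The argument is unchanged when the agent carries a
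belief, so it also gives the Bayesian threshold.

In the second regime, the distribution is unknown, and the hardest result bounds
the resulting loss over long windows. The original proof estimates a parameter
and follows an envelope of optimal thresholds over a confidence interval. It
rests on five auxiliary lemmas. We use a policy that records the lowest price in
the first half of the window and then accepts that price plus a growing
allowance. Two well-placed low prices guarantee a good purchase. This is our
largest simplification, and it proves a stronger bound under weaker hypotheses.

In the third regime, only price bounds are known. The original treatment has
four lemmas, one for each direction of each criterion, and three of them are
proved case by case. We use one family of adversaries and one formula for the
random threshold. Table~\ref{tab:compare} compares the arguments.

\begin{table}[ht]
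\centering\small
\caption{Main Results and Proof Ingredients}\label{tab:compare}
\begin{tabularx}{\textwidth}{@{}>{\raggedright\arraybackslash}p{0.25\textwidth}
>{\raggedright\arraybackslash}X>{\raggedright\arraybackslash}p{0.27\textwidth}@{}}
\toprule
Result in \citet{FH} & Original proof & Proof here\\
\midrule
Optimal thresholds (Propositions 1 and 3) &
Coupling, variational inequality, boundary identification; a separate Bayesian
argument & One identity for the value function\\
\midrule
Information gap (Proposition 6) &
Decay and stability of the threshold ODE, Brascamp--Lieb inequality, Chernoff
bounds, confidence envelopes & A union bound over two time intervals\\
\midrule
Ratio and regret (Propositions 7 and 8) &
Four lemmas, with cases by valuation & One pair of matching inequalities\\
\bottomrule
\end{tabularx}
\end{table}

\section{Literature Review}

The closest work is \citet{FH}. The models, the statements, the flash-sale
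paths, and the division of the window into a learning half and an acting half
are theirs. We know of no other proof of their results. Our arguments draw on
three older lines of research.

The first is stopping with Poisson offers. \citet{Karlin} obtained the equation
$m'=\lambda\E(X-m)^+$ for offers that must be accepted on arrival; see
\citet{Allaart} for a statement and \citet[Lemma 1]{Gnedin} for a derivation by
conditioning on the first arrival. The threshold ODE below is this equation with
a different initial value. In the present model an offer persists until it is
replaced, so the agent may also stop between arrivals. Fixed points of
first-jump operators are a standard tool for such problems \citep{Gugerli}, and
bounding a value by giving the decision maker extra information is also standard
\citep{BSS}. Our observation is that revealing the next adjustment time gives an
exact bound here.

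The second is stopping under an unknown distribution. Using an initial sample as
a benchmark goes back to the secretary problem \citep{Ferguson}. \citet{GZ} give
a rank-based rule that is asymptotically optimal over nonparametric classes, and
\citet{RZZ} analyze plug-in rules in a discounted parametric model. For a known
distribution, \citet{KK} show how the tail at the favorable endpoint governs the
long-horizon value. It is therefore already known that good stopping need not
involve parameter estimation. We contribute an explicit rule for the present
model whose analysis takes a few lines.

The third is robust pricing and online search. The log-uniform threshold and the
equal-revenue adversary come from \citet{BS} for regret and from \citet{EM} for
the ratio; \citet{EFKT} solve the closely related one-way trading problem.
Treating both criteria through $r\cdot\OPT-\ALG$ is the approach of \citet{Lan}
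and \citet{ABB}. In particular, the saddle point behind our
Lemma~\ref{lem:robust} is the single-buyer case of \citet[Corollary 1]{ABB}. In
this regime we add only the reduction of the buying problem to that saddle
point, which we verify in full.

\section{Purchase-Timing Environment}\label{sec:env}

The window is $[0,T]$, the valuation is $v>0$, and the posted price at time $t$
is $P_t\ge0$. A purchase at price $p$ pays $(v-p)^+$, and no purchase pays zero.
A policy decides when to buy from its past observations and, possibly, an
independent random seed. We write $s=T-t$ for the time-to-go.

\paragraph{Stochastic regimes.}
Adjustments occur at the points of a Poisson process of rate $\lambda>0$, and
the price is constant between them. Given a parameter $\theta$, the new prices
are i.i.d.\ with law $H_\theta$. The parameter and the new prices are
independent of the adjustment times. An agent with belief $\pi$ predicts the
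next price by $\bar H_\pi=\int H_\theta\,\pi(d\theta)$, and after seeing price
$p$ it holds the Bayes posterior $\Phi(\pi,p)$. For measurability, a belief is
identified with the finite list of prices that produced it from the prior. The
stationary regime is the case of a single possible law $H$.

Let $V(s,p,\pi)$ be the supremum of the expected payoff over all policies from
time-to-go $s$, price $p$, and belief $\pi$. The value of facing a fresh price is
\begin{equation}\label{eq:m}
m(s,\pi):=
\begin{cases}
\E_{P\sim\bar H_\pi}\bigl[V(s,P,\Phi(\pi,P))\bigr], & s>0,\\
0, & s\le0.
\end{cases}
\end{equation}

\begin{lemma}[\textsc{Advance Notice Has No Value}]\label{lem:notice}
The function $m(\cdot,\pi)$ is non-decreasing and continuous on $(0,T]$. If $W$
is exponential with rate $\lambda$, then
\begin{equation}\label{eq:notice}
V(s,p,\pi)=\E\max\bigl\{(v-p)^+,\;m(s-W,\pi)\bigr\}.
\end{equation}
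It is optimal to buy as soon as the state satisfies $p\le v-m(s,\pi)$.
\end{lemma}

The right side of \eqref{eq:notice} is the payoff of an agent who knows the wait
$W$ until the next adjustment and chooses between the current price and a fresh
one. As time passes, $m$ can only fall. An uninformed agent can therefore wait
until $m$ has fallen to the current surplus, and the adjustment arrives first
only when the fresh price is the better choice. All proofs are in the appendix.

\section{Buying Under a Known Price Distribution}

With a single law $H$, we drop $\pi$ from the notation. The following is
Proposition 1 of \citet{FH}.

\begin{proposition}[\textsc{Stationary Threshold}]\label{prop:stat}
Let $b(s):=v-m(s)\in[0,v]$.
\begin{enumerate}
\item It is optimal to buy at the first time $t$ with $P_t\le b(T-t)$.
\item We have $b(0)=v$, $b(0^+)=\E_H[\min\{v,P\}]$, and
\[
b'(s)=-\lambda\,\E_H\bigl[(b(s)-P)^+\bigr]\qquad\text{for every }s\in(0,T].
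\]
\item The function $b$ is non-increasing and convex on $(0,T]$.
\end{enumerate}
\end{proposition}

Averaging \eqref{eq:notice} over $p\sim H$ gives an equation in $m$ alone, and
the ODE is its derivative. The stopping and continuation regions never have to
be treated separately.

\section{Buying Under an Unknown Price Distribution}

\subsection{Threshold Policy}

The same identity gives Proposition 3 of \citet{FH}, together with a formula for
the threshold.

\begin{proposition}[\textsc{Bayesian Threshold}]\label{prop:bayes}
The value $V(s,p,\pi)$ is non-increasing in $p$. Let
$b(s,\pi):=v-m(s,\pi)\in[0,v]$. It is optimal to buy when $p\le b(s,\pi)$ and to
wait otherwise. If $b(s,\pi)<p\le v$, waiting is strictly better than buying.
\end{proposition}

\subsection{Information Gap}

Draw $\theta$ from a prior $\hat\pi$ and the initial price $P_0$ from
$H_\theta$. Let $V^\theta$ be the value function of an oracle who knows
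$\theta$. The information gap is
\[
\mathcal G(T,\hat\pi):=
\E\bigl[V^\theta(T,P_0)-V(T,P_0,\Phi(\hat\pi,P_0))\bigr].
\]

\begin{assumption}[\textsc{Lower Tail}]\label{ass:tail}
There are constants $c,\alpha,\varepsilon>0$ such that each $H_\theta$ is
supported on $[p_L^\theta,\infty)$ for some $p_L^\theta\in[0,v)$, and
$H_\theta([p_L^\theta,p_L^\theta+x])\ge cx^\alpha$ for $0\le x\le\varepsilon$.
\end{assumption}

This is part (i) of Assumption 3 in \citet{FH}. They also require a compact
interval of parameters, Lipschitz dependence of $H_\theta$ on $\theta$ in the
$\infty$-Wasserstein distance, and strong log-concavity of the prior and the
likelihood. Under all these conditions, their Proposition 6 gives
$\mathcal G(T,\hat\pi)\le C\bigl(T^{-1/\alpha}+\sqrt{\log(eT)/T}\bigr)$ for
$T\ge1$. The next result contains theirs.

\begin{proposition}[\textsc{Prior-Free Gap Bound}]\label{prop:gap}
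Under Assumption~\ref{ass:tail}, there is a constant $C$, depending only on
$(\lambda,c,\alpha,\varepsilon,v)$, such that
$\mathcal G(T,\hat\pi)\le C\,T^{-1/\alpha}$ for every prior $\hat\pi$ and every
$T>0$.
\end{proposition}

The proof uses the following policy. Observe $\mu:=\min_{t\le T/2}P_t$, and buy
at the first $t\in[T/2,T)$ with
\begin{equation}\label{eq:policy}
P_t\le\min\{v,\ \mu+\delta(T-t)\},
\qquad\text{where }\delta(s):=(T/s^2)^{1/\alpha}.
\end{equation}
If this never happens, buy at $T$ when $P_T\le v$. The allowance $\delta$ stays
within a constant factor of a level $x$ for a time of order $(T/x^\alpha)^{1/2}$.
During that time, the expected number of new prices within $x$ of $p_L^\theta$
is at least of order $(Tx^\alpha)^{1/2}$. A loss much larger than
$T^{-1/\alpha}$ is thus very unlikely.

\section{Robust Buying Under Price Bounds}

Now an adversary fixes a path $p:[0,T]\to[p_L,p_U]$ with a given initial price
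$p(0)=p_0$. To exclude trivial problems, assume $p_L<\min\{v,p_U\}$. Let
$\OPT(p):=\sup_t(v-p(t))^+$, and let $\ALG(p)$ be a policy's expected payoff on
$p$. The two criteria are
\[
\CR^*:=\sup_{\text{policies}}\ \inf_p\frac{\ALG(p)}{\OPT(p)},
\qquad
\Reg^*:=\inf_{\text{policies}}\ \sup_p\bigl[\OPT(p)-\ALG(p)\bigr],
\]
with $0/0:=1$. A \emph{randomized threshold policy} draws $b$ at time zero and
buys the first time that $p(t)\le b$. If it has not bought before $T$, it buys
at $T$ when $p(T)\le v$. As in the proofs of \citet{FH}, a purchase triggered by
the threshold is made at a price of at most $b$. This is automatic on
right-continuous paths, which include all the paths our adversary uses.

\subsection{Matching Bounds}

Set
\[
a:=\min\{v,p_U\},\qquad D:=v-a,\qquad M:=a-p_L,\qquad L(A):=A\log(M/A).
\]
A purchase at any feasible price $p$ pays $D+(a-p)^+$. The part $D$ can always
be collected at the deadline, so only $(a-p)^+\in[0,M]$ is at stake. This shift
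removes the distinction between $v\le p_U$ and $v>p_U$. Below, $U$ is uniform on
$(0,1)$.

\begin{lemma}[\textsc{Matching Bounds}]\label{lem:robust}
\leavevmode
\begin{enumerate}
\item For every $A\in(0,M]$ with $A\ge a-p_0$, there is a random feasible path
with $\E[\OPT]=D+A+L(A)$ on which every policy has $\E[\ALG]\le D+A$.
\item For $r\in(0,1]$, let $A_r:=\max\{a-p_0,Me^{-1/r}\}$. On every feasible
path, the random threshold $b_r:=\min\{p_0,\;a-Me^{-U/r}\}$ satisfies
\[
\ALG\ \ge\ D+A_r+r\bigl[\OPT-D-A_r-L(A_r)\bigr].
\]
\end{enumerate}
\end{lemma}

In pricing terms, the agent asks for a discount of $a-b_r$ and receives it if
the deepest discount on the path is at least that large. The deepest discount
plays the role of a customer's willingness to pay.

\subsection{Competitive Ratio and Minimax Regret}

For $v>p_U$, let $x_0>0$ be the unique solution of $x/D+\log x=\log M-1$. Define
\[
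\rho(v):=
\begin{cases}
0, & v\le p_0,\\[0.5ex]
\Bigl(1+\log\dfrac{v-p_L}{v-p_0}\Bigr)^{-1}, & p_0<v\le p_U,\\[2ex]
\dfrac{v-p_U}{v-p_U+x_0}, & v>p_U,\ x_0\ge p_U-p_0,\\[2ex]
\dfrac{v-p_0}{v-p_0+(p_U-p_0)\log\frac{p_U-p_L}{p_U-p_0}},
& v>p_U,\ x_0<p_U-p_0.
\end{cases}
\]
The following combines Propositions 7 and 8 of \citet{FH}.

\begin{proposition}[\textsc{Optimal Robust Guarantees}]\label{prop:robust}
\leavevmode
\begin{enumerate}
\item $\CR^*=\rho(v)$. For $v>p_0$, the threshold $b_r$ with $r=\rho(v)$
attains it.
\item $\Reg^*=\Delta\log(M/\Delta)$, where $\Delta:=\max\{a-p_0,M/e\}$. The
threshold $b_1$ attains it.
\end{enumerate}
\end{proposition}

\section{Conclusion}

The main results of \citet{FH} follow from three independent facts. Advance
notice of an adjustment does not help the agent. A running minimum with a
growing allowance comes within $O(T^{-1/\alpha})$ of the lowest possible price
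in expectation. Robust buying is robust pricing once the guaranteed surplus is
set aside. The second fact also extends the information-gap bound to arbitrary
priors and to nonparametric families. We do not claim that its rate is sharp for
any particular prior, and we have not revisited the comparative statics, the
short-window bound, the trend extensions, or the empirical study of the original
paper.

\appendix
\section{Proofs}

\subsection{Proof of Lemma~\ref{lem:notice}}

Write $x:=(v-p)^+$ and $q:=\Pbb(W<T)<1$. Consider the measurable functions
$f(s,p,\pi)\in[0,v]$ that are non-decreasing in $s$, and define $m_f$ by
\eqref{eq:m} with $f$ in place of $V$. The map
$f\mapsto\E\max\{x,m_f(s-W,\pi)\}$ preserves this class and is a $q$-contraction
in the supremum norm. Its fixed point $f$ satisfies
\begin{equation}\label{eq:integral}
e^{\lambda s}f(s,p,\pi)=x+\int_0^s\lambda e^{\lambda u}\max\{x,m_f(u,\pi)\}\,du.
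\end{equation}
Thus $f$ is continuous in $s$, and by bounded convergence so is $m_f$ on
$(0,T]$. It remains to show that no policy earns more than $f$, and that the
rule ``buy when $p\le v-m_f(s,\pi)$'' earns $f$.

Start a policy at $(s,p,\pi)$. Let $W$ be the wait until the first adjustment,
and let $B$ be the event that the policy buys strictly before it. The event $B$
is determined by $W$ and the seed, which are independent of the new prices. We
ignore the null event $W=s$.

\emph{Upper bound.} Let $d\in[0,v]$ be the least number such that every policy
earns at most $f+d$ from every state. Given $W$ and the seed, the expected
payoff is $x$ on $B$. Off $B$ it is at most $m_f(s-W,\pi)+d\,\mathbf 1\{W<s\}$.
Hence every policy earns at most $f+qd$. So $d\le qd$, and $d=0$.

\emph{Attainment.} Now run the threshold rule. On $B$, some $t<W$ has
$x\ge m_f(s-t,\pi)\ge m_f(s-W,\pi)$. Off $B$, we have $x\le m_f(s-t,\pi)$ for
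all $t\in[0,s]$ with $t<W$. Letting $t\uparrow W$ if $W<s$, and taking $t=s$
otherwise, gives $x\le m_f(s-W,\pi)$. So the rule always selects the larger of
the two terms. Let $d'\in[0,v]$ be the least number such that it earns at least
$f-d'$ from every state. The same conditioning shows that it earns at least
$f-qd'$, so $d'=0$. Therefore $V=f$, and the rule is optimal. \qed

\subsection{Proof of Propositions~\ref{prop:stat} and~\ref{prop:bayes}}

Both threshold rules are optimal by Lemma~\ref{lem:notice}, and
\eqref{eq:notice} is non-increasing in $p$. If $b(s,\pi)<p\le v$, then $s>0$,
and by continuity $m(s-W,\pi)>v-p$ with positive probability. Hence
$V(s,p,\pi)>v-p$.

In the stationary case, let $X:=(v-P)^+$ with $P\sim H$. Averaging
\eqref{eq:integral} over the price gives
\[
e^{\lambda s}m(s)=\E X+\int_0^s\lambda e^{\lambda u}\,\E\max\{X,m(u)\}\,du,
\qquad s>0.
\]
Thus $b(0^+)=v-\E X=\E\min\{v,P\}$. The integrand is continuous, so we may
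differentiate:
\[
m'(s)=\lambda\,\E(X-m(s))^+=\lambda\,\E(b(s)-P)^+,
\]
where the last step uses $m\ge0$. This is the ODE. It shows that $b$ is
non-increasing. Then $b'=-\lambda\E(b-P)^+$ is non-decreasing, so $b$ is convex.
\qed

\subsection{Proof of Proposition~\ref{prop:gap}}

Replace $c$ by $c\min\{1,\varepsilon/v\}^\alpha$, so that the tail bound holds
for all $x\in[0,v]$. Fix $\theta$ and write $p_L=p_L^\theta$. Let
$S\in[0,v-p_L]$ be $v-p_L$ minus the payoff of policy \eqref{eq:policy}. The
oracle earns at most $v-p_L$, and on average over the prior the Bayesian optimum
earns at least as much as \eqref{eq:policy}. It therefore suffices to bound
$\E_\theta S$ uniformly in $\theta$.

Let $k:=4^{1/\alpha}$, and take $x$ with $kT^{-1/\alpha}\le x\le v-p_L$. Put
$s:=(T/x^\alpha)^{1/2}\le T/2$, so that $\delta(s)=x$ and $\delta(s/2)=kx$. Call
an adjustment \emph{cheap} if its new price is at most $p_L+x$. Cheap
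adjustments form a Poisson process of rate at least $\lambda cx^\alpha$.

Suppose that each of the intervals $(0,s/2]$ and $(T-s,T-s/2]$ contains a cheap
adjustment. The first gives $\mu\le p_L+x$. The second satisfies
\eqref{eq:policy}, because $\mu\ge p_L$, the allowance is then at least $x$, and
$p_L+x\le v$. So the policy buys by time $T-s/2$, and it pays at most
$\mu+kx\le p_L+(1+k)x$. Both intervals have length $s/2$, so
\[
\Pbb_\theta\bigl(S>(1+k)x\bigr)\le 2e^{-\lambda cx^\alpha s/2}
=2\exp\Bigl(-\tfrac{\lambda c}{2}\sqrt{Tx^\alpha}\Bigr).
\]
For $x>v-p_L$ the probability is zero, so the final bound holds for all
$x\ge kT^{-1/\alpha}$. Integrating with $x=yT^{-1/\alpha}$ gives
\[
\E_\theta S\le(1+k)\Bigl(k+2\int_0^\infty e^{-\lambda c\,y^{\alpha/2}/2}\,dy\Bigr)
T^{-1/\alpha},
\]
and the integral is finite. \qed

\subsection{Proof of Lemma~\ref{lem:robust}}

\emph{Part (i).} Let $X:=\min\{M,A/U\}$. Then $\E X=A+L(A)$, and
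$y\,\Pbb(X\ge y)\le A$ for all $y\ge0$. Let $\hat p$ be the path that equals
$p_0$ until $T/3$, moves linearly to $p_L$ at $2T/3$, and stays there. Since
$a-X\in[p_L,p_0]$, there is a first time $\sigma\ge T/3$ with
$\hat p(\sigma)=a-X$. The random path follows $\hat p$ before $\sigma$ and equals
$p_U$ from $\sigma$ on. Its offline value is $D+X$.

Run any policy on $\hat p$ with the same seed as on the random path. Let
$Y:=(a-\hat p(\tau))^+$ if it buys at time $\tau$, and let $Y:=0$ if it never
buys. Then $Y$ is independent of $X$. The two paths agree before $\sigma$, so a
purchase before $\sigma$ on the random path pays $D+Y$ and has $Y\le X$. Any
other outcome pays at most $D$. Hence
$\E[\ALG]\le D+\E[Y\mathbf 1\{X\ge Y\}]\le D+A$.

\emph{Part (ii).} Write $A=A_r$ and $Z:=a-b_r=\max\{a-p_0,Me^{-U/r}\}$. This
variable has density $r/z$ on $(A,M]$ and mass $1-r\log(M/A)$ at $A$. The mass
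is zero unless $A=a-p_0$. In particular, $\E Z=A-rL(A)+r(M-A)$.

Fix a path and write $\OPT=D+x$, where $x\in[0,M]$. The policy always earns at
least $D$. If $Z<x$ or $Z=a-p_0$, the path reaches the threshold, and the policy
earns at least $D+Z$. The remaining values of $Z$ lie in $[x,M]$ and have
density at most $r/z$, so they contribute at most $r(M-x)$ to $\E Z$. Therefore
\[
\ALG\ge D+\E Z-r(M-x)=D+A+r\bigl[x-A-L(A)\bigr],
\]
as claimed. \qed

\subsection{Proof of Proposition~\ref{prop:robust}}

\emph{Part (i).} A guarantee that holds on every path also holds in expectation.
So for each $A$ allowed in Lemma~\ref{lem:robust}(i),
\[
\CR^*\le\varphi(A):=\frac{D+A}{D+A+L(A)}.
\]
If $v\le p_0$, then $D=0$ and $a\le p_0$, and letting $A\downarrow0$ gives
$\CR^*=0$.

Now let $v>p_0$. The function $g(z):=D+z-D\log(M/z)$ is increasing. If $D>0$,
its zero is $x_0$, and $x_0<M$ because $g(M)>0$. If $D=0$, then $g(z)=z$, and we
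put $x_0:=0$. Take $A:=\max\{a-p_0,x_0\}\in(0,M]$ and $r:=\varphi(A)$. Then
\[
\frac1r-\log\frac MA=\frac{g(A)}{D+A}\ge0,
\]
with equality if $A=x_0$. Thus $Me^{-1/r}\le A$, with equality unless
$A=a-p_0$. This says that $A_r=A$, and Lemma~\ref{lem:robust}(ii) becomes
$\ALG\ge r\cdot\OPT$. Hence $\CR^*=r$. If $A=x_0$, then
$r=1/\log(M/x_0)=D/(D+x_0)$, which is the third line of $\rho$. Otherwise
$A=a-p_0$ and $D+A=v-p_0$, which gives the second and fourth lines.

\emph{Part (ii).} Take $r=1$, so that $A_1=\Delta$. By
Lemma~\ref{lem:robust}(i) with $A=\Delta$, every policy has worst-case regret at
least $L(\Delta)$. By Lemma~\ref{lem:robust}(ii), the threshold $b_1$ has
$\ALG\ge\OPT-L(\Delta)$ on every path. \qed

\end{document}
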